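# Energy Distance via Affine Averages of a Test Function: Simplifying the Proof of the Székely–Rizzo Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the energy distance with exponent $0<\alpha<2$, between distributions on $\mathbb R^d$ with finite moments of order $\alpha$, is nonnegative and vanishes only when the distributions coincide. Take any nonzero Lipschitz function with compact support, compose it with an affine map, and square the difference of its two expectations. A weighted integral of this square over affine maps is a positive multiple of the energy distance. The equality case is then read off at the identity map. The argument needs no characteristic functions, no special integrals, and no uniqueness theorem for an integral transform.

**Keywords:** Energy distance; Between-within distance; Strong negative type.

## 1. Introduction

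This paper concerns the question of why mean interpoint distances can distinguish two multivariate distributions. For independent random vectors $\mathbf X,\mathbf Y$ in $\mathbb R^d$ with finite moments of order $\alpha\in(0,2]$, the *energy distance* is

$$
\mathcal E^{(\alpha)}(\mathbf X,\mathbf Y)=2E\|\mathbf X-\mathbf Y\|^\alpha-E\|\mathbf X-\mathbf X'\|^\alpha-E\|\mathbf Y-\mathbf Y'\|^\alpha, \tag{1}
$$

where primes denote independent copies. Székely and Rizzo (2005, Theorem 2) proved that (1) is nonnegative, and that it vanishes exactly for equal distributions when $\alpha<2$ and exactly for equal means when $\alpha=2$. Their extension of Ward's clustering method rests on this theorem.

The earlier proofs known to us have two stages. The first expresses (1) as a squared distance between certain transforms of the two distributions. The second shows that the transform determines the distribution. Székely and Rizzo use the characteristic function. Other choices are half-space probabilities, for $\alpha=1$ (Baringhaus and Franz 2004), and Gaussian smoothings. Lyons (2013, Proposition 3.1) formulates the two-stage scheme in general, and describes the Fourier argument as the most direct one for Euclidean space.

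We remove the second stage. To show that $E f(\mathbf X)=E f(\mathbf Y)$ for a given test function $f$, we build the representation of (1) from *that same function* $f$. The difference $E f(\mathbf X)-E f(\mathbf Y)$ is then one of the quantities being squared, and nothing has to be inverted.

Two of the ingredients are old. Writing a power of distance as a squared Hilbert space distance goes back to Schoenberg (1938). It is also well known that integrating a fairly arbitrary profile over all scales produces a power. Cioczek-Georges and Mandelbrot (1996) construct fractional Brownian motion from pulses in this way, and Hess-Childs, Rosenzweig, and Serfaty (2025, equation (1.7)) use such a formula for Riesz kernels. Our Lemma 1 is a variant of this scaling principle. The step we have not found elsewhere is to settle the equality case by letting the profile be the function under test.

The theorem is stated and proved in Section 2.1, with one short calculation placed in the Appendix. These two parts contain the entire proof. Section 2.2 compares it with earlier arguments, and Section 3 derives two known consequences.

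Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm. A $d\times d$ matrix $A$ is treated as a point of $\mathbb R^{d^2}$, so that $\|A\|^2=\sum_{i,j}a_{ij}^2$ and $dA$ is Lebesgue measure.
- A *test function* is a Lipschitz function $f:\mathbb R^d\to\mathbb R$ that has compact support and is not identically zero.
- $T$ is an affine map $T\mathbf x=A\mathbf x+\mathbf b$ with $A\ne0$, identified with the pair $(A,\mathbf b)$.
- $\mathbf X\overset{\mathcal D}{=}\mathbf Y$ denotes equality in distribution.

## 2. Energy Distance as an Affine Average

### 2.1 The Characterization Theorem

**Theorem 1** (Székely and Rizzo 2005, Theorem 2). *Let $\mathbf X,\mathbf X',\mathbf Y,\mathbf Y'$ be independent random vectors in $\mathbb R^d$, with $\mathbf X'\overset{\mathcal D}{=}\mathbf X$ and $\mathbf Y'\overset{\mathcal D}{=}\mathbf Y$. Assume that $0<\alpha\le2$ and $E\|\mathbf X\|^\alpha+E\|\mathbf Y\|^\alpha<\infty$. Then:*

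*(i) $\mathcal E^{(\alpha)}(\mathbf X,\mathbf Y)\ge0$.*

*(ii) For $\alpha<2$, equality holds in (i) exactly when $\mathbf X\overset{\mathcal D}{=}\mathbf Y$.*

*(iii) For $\alpha=2$, equality holds in (i) exactly when $E\mathbf X=E\mathbf Y$.*

We begin with the quadratic case, since the other cases will be averages of it.

*Proof for $\alpha=2$.* By independence,
$$E\|\mathbf X-\mathbf Y\|^2=E\|\mathbf X\|^2+E\|\mathbf Y\|^2-2\langle E\mathbf X,E\mathbf Y\rangle .$$
Expand the other two terms of (1) in the same way. The second moments cancel, leaving

$$
\mathcal E^{(2)}(\mathbf X,\mathbf Y)=2\|E\mathbf X-E\mathbf Y\|^2. \tag{2}
$$

This gives (iii), and (i) for $\alpha=2$. □

For $0<\alpha<2$, define a measure on affine maps by

$$
m(dT)=\frac{dA\,d\mathbf b}{\|A\|^{d^2+\alpha}} .
$$

Its density is positive, so a continuous nonnegative function of $T$ with integral zero vanishes at every $T$.

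**Theorem 2.** *Let $0<\alpha<2$ and let $f$ be a test function. There is a constant $c=c(f,d,\alpha)\in(0,\infty)$ such that, for all $\mathbf X,\mathbf Y$ satisfying the hypotheses of Theorem 1,*

$$
c\,\mathcal E^{(\alpha)}(\mathbf X,\mathbf Y)=2\int\big[E f(T\mathbf X)-E f(T\mathbf Y)\big]^2\,m(dT). \tag{3}
$$

Identity (3) follows from (2) and a change of variables; see the Appendix.

*Proof of Theorem 1 for $0<\alpha<2$.* Statement (i) is immediate from (3). If $\mathbf X\overset{\mathcal D}{=}\mathbf Y$, the three expectations in (1) agree, and the distance is zero.

Conversely, suppose that the distance is zero, and let $f$ be any test function. The integrand in (3) is continuous in $T$ by bounded convergence, so it vanishes at every $T$. At the identity map this says that

$$
E f(\mathbf X)=E f(\mathbf Y).
$$

For a closed bounded box $R$, the test functions $\max\{0,1-n\operatorname{dist}(\mathbf x,R)\}$ decrease to the indicator of $R$ as $n\to\infty$. Hence $P(\mathbf X\in R)=P(\mathbf Y\in R)$ for every such box, and $\mathbf X\overset{\mathcal D}{=}\mathbf Y$. □

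### 2.2 Comparison with Earlier Proofs

The shortest earlier proof we know is a streamlined form of the original one. It starts from

$$
\int_{\mathbb R^d}\frac{1-\cos\langle\mathbf t,\mathbf u\rangle}{\|\mathbf t\|^{d+\alpha}}\,d\mathbf t=C\|\mathbf u\|^\alpha,
$$

which can be obtained by scaling without evaluating $C$. This turns (1) into a weighted squared $L^2$ distance between characteristic functions. At that point (ii) is *equivalent* to the uniqueness theorem for characteristic functions of distributions with finite moment of order $\alpha$. That theorem therefore carries the equality case, and it needs its own proof, by inversion, Gaussian smoothing, or trigonometric approximation.

Identity (3) takes essentially the same work as the first stage of that argument: a change of variables, a convergence check, and Tonelli's theorem. The saving is the uniqueness theorem. Table 1 makes the same comparison for the other standard routes.

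**Table 1.** What Remains to Be Proved after the Integral Representation

| Representation | Exponents | Further result needed for (ii) |
|---|---|---|
| Characteristic functions | $0<\alpha<2$ | Fourier uniqueness |
| Half-space probabilities | $\alpha=1$ | The Cramér–Wold theorem |
| Mixtures of Gaussian kernels | $0<\alpha<2$ | Gaussian kernels separate measures |
| Riesz potentials | $0<\alpha<2$ | Injectivity of the potential |
| Identity (3) | $0<\alpha<2$ | Only that test functions determine a distribution |

For the first two rows see Lyons (2013, Section 3). For the third see Schoenberg (1938) and the general strictness theorem of Mattner (1997). The representation in the fourth is given by Gerber, Jiang, Polyanskiy, and Sun (2023, Section 2), who also give one based on a particular function of affine forms.

Some of these routes can also avoid Fourier analysis, at the price of a further argument. Lyons and Zumbrun (2018) prove the Cramér–Wold theorem by calculus. In the Gaussian route one can introduce a second representation, writing each kernel as a convolution square, and then let the bandwidth tend to zero. That limit yields equal expectations of test functions, which (3) gives directly.

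## 3. Applications

In this section $0<\alpha<2$.

### 3.1 Distance between Clusters

Let $\mathbf X$ and $\mathbf Y$ be uniform on nonempty finite sets $C_1,C_2\subset\mathbb R^d$ of sizes $n_1,n_2$. The cluster distance of Székely and Rizzo (2005, equation (11)) is

$$
e^{(\alpha)}(C_1,C_2)=\frac{n_1n_2}{n_1+n_2}\,\mathcal E^{(\alpha)}(\mathbf X,\mathbf Y).
$$

As they observe, Theorem 1 makes it positive whenever $C_1\ne C_2$, even if the centroids agree. Identities (2) and (3) also relate it to Ward's distance $\frac12e^{(2)}$. Up to a constant factor, $e^{(\alpha)}$ is the integral over $T$ of Ward's distance between the two lists of scores $f(T\mathbf x)$.

### 3.2 Convergence in Distribution

The same reasoning handles distances that tend to zero. The conclusion is known; Modeste and Dombry (2024) give stronger results.

**Corollary 1.** *If $\mathbf Y,\mathbf X_1,\mathbf X_2,\ldots$ are random vectors in $\mathbb R^d$ with finite moments of order $\alpha\in(0,2)$, and $\mathcal E^{(\alpha)}(\mathbf X_n,\mathbf Y)\to0$, then $\mathbf X_n\to\mathbf Y$ in distribution.*

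*Proof.* Fix a test function $f$ and $\varepsilon>0$. For $\|A-I\|\le1/2$ and $\|\mathbf b\|\le1$, the functions $f\circ T$ vanish outside a common ball. Since $f$ is Lipschitz, it follows that $\sup|f\circ T-f|\le\varepsilon$ for all $T$ in some open neighborhood $N$ of the identity.

If $|Ef(\mathbf X_n)-Ef(\mathbf Y)|\ge3\varepsilon$, then (3) gives $c\,\mathcal E^{(\alpha)}(\mathbf X_n,\mathbf Y)\ge2\varepsilon^2m(N)>0$. This can happen for only finitely many $n$. Thus $Ef(\mathbf X_n)\to Ef(\mathbf Y)$ for every test function, which is a standard criterion for convergence in distribution. □

## 4. Summary

For $0<\alpha<2$ and distributions on $\mathbb R^d$ with finite moments of order $\alpha$, every test function gives a representation of the energy distance as an integral of squares. Any one of these representations proves nonnegativity. When the distance is zero, each of them shows that its own test function has equal expectations under the two distributions. Together with the algebraic case $\alpha=2$, this proves the theorem of Székely and Rizzo in every dimension, under the original hypotheses.

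## APPENDIX

Theorem 2 is obtained by taking expectations in the following identity.

**Lemma 1.** *Let $0<\alpha<2$ and let $f$ be a test function. There is a constant $c\in(0,\infty)$ such that, for all $\mathbf x,\mathbf y\in\mathbb R^d$,*

$$
\int\big[f(T\mathbf x)-f(T\mathbf y)\big]^2\,m(dT)=c\,\|\mathbf x-\mathbf y\|^\alpha. \tag{4}
$$

*Proof.* Replacing $\mathbf b$ by $\mathbf b-A\mathbf y$ shows that the left side equals $J(\mathbf x-\mathbf y)$, where

$$
J(\mathbf u)=\int\frac{h(A\mathbf u)}{\|A\|^{d^2+\alpha}}\,dA,
\qquad
h(\mathbf v)=\int_{\mathbb R^d}\big[f(\mathbf b+\mathbf v)-f(\mathbf b)\big]^2\,d\mathbf b .
$$

Clearly $J(\mathbf 0)=0$. Fix a unit vector $\mathbf e$, and write $\mathbf u\ne\mathbf 0$ as $rQ\mathbf e$, with $r=\|\mathbf u\|$ and $Q$ orthogonal. The substitution $B=rAQ$ has $A\mathbf u=B\mathbf e$, $\|B\|=r\|A\|$, and $dB=r^{d^2}dA$. Hence $J(\mathbf u)=r^\alpha J(\mathbf e)$, and we take $c=J(\mathbf e)$.

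The function $f$ is bounded and Lipschitz, and the integrand defining $h(\mathbf v)$ vanishes outside two translates of the support of $f$. Therefore $h(\mathbf v)\le K\min(\|\mathbf v\|^2,1)$ for some constant $K$. Since $\|A\mathbf e\|\le\|A\|$, polar coordinates in $\mathbb R^{d^2}$ bound $c$ by a constant times

$$
\int_0^\infty\frac{\min(s^2,1)}{s^{1+\alpha}}\,ds,
$$

which is finite because $0<\alpha<2$.

Finally, choose $\mathbf x,\mathbf y$ with $f(\mathbf x)\ne f(\mathbf y)$. The integrand in (4) is then continuous in $T$ and positive at the identity, so $c>0$. □

PROOF OF THEOREM 2. By Lemma 1 and Tonelli's theorem,

$$
c\,E\|\mathbf X-\mathbf Y\|^\alpha=\int E\big[f(T\mathbf X)-f(T\mathbf Y)\big]^2\,m(dT),
$$

and likewise for the pairs $(\mathbf X,\mathbf X')$ and $(\mathbf Y,\mathbf Y')$. All three integrals are finite, because $\|\mathbf x-\mathbf y\|^\alpha\le2^\alpha(\|\mathbf x\|^\alpha+\|\mathbf y\|^\alpha)$. We may therefore combine them as in (1):

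$$
c\,\mathcal E^{(\alpha)}(\mathbf X,\mathbf Y)=\int\mathcal E^{(2)}\big(f(T\mathbf X),f(T\mathbf Y)\big)\,m(dT).
$$

Applying (2) to the bounded real random variables $f(T\mathbf X)$ and $f(T\mathbf Y)$ gives (3). □
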